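# A Linear Law for Spanning Trees and Cut Edges in Random Redistricting Plans on the Square Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redistricting plans are often sampled with probability proportional to a product of spanning tree counts. The usual justification is empirical: in such samples, the logarithm of this product is almost perfectly correlated with the number of cut edges, a familiar measure of compactness. Existing theory relates the two quantities only up to constant factors. We prove the observed relation on the square grid. As districts grow, the log spanning tree score of a random plan becomes linear in its number of cut edges, with a universal slope $-h$. This holds uniformly in the number of districts, for precinct populations of bounded ratio with a fixed positive tolerance, and for unit populations with exact balance. For a fixed number of districts and a positive tolerance, the correlation tends to $-1$ at a polynomial rate. The constant $h$ is the entropy per step of planar loop-erased random walk. It is also the first-order exchange rate between the exponent on the spanning tree count and a penalty on cut edges. Even so, with unit populations, the spanning tree distribution is asymptotically singular to every distribution on balanced plans that depends only on the number of cut edges. The main tool is an ergodic theorem for loop-erased random walk with exponential error bounds.

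## 1 Introduction

A redistricting plan is commonly evaluated by comparing it with a random sample of alternatives. The comparison is only as meaningful as the distribution behind the sample. Courts and legislatures ask for compact districts, so an analyst must be able to say which notion of compactness the distribution encodes.

The most widely used algorithms draw districts by cutting random spanning trees (DeFord et al., 2021; McCartan and Imai, 2023). Their natural target gives a plan $\xi$ the weight $\tau(\xi)^\rho$, where $\tau(\xi)$ is the product of the numbers of spanning trees of its districts, and usually $\rho=1$. This weight is a product of determinants and has no evident geographic meaning. It is defended by an empirical regularity. In sampled plans, $\log\tau(\xi)$ is nearly a linear function of the number of edges cut by district boundaries.

A full account of this regularity should explain (1) why the ratio of the two scores is nearly constant, (2) why their fluctuations are also nearly proportional, and (3) to what extent one score can replace the other in a target distribution. The known inequalities between the scores hold for all plans and lose a constant factor, so they answer none of these questions.

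We answer all three on the square grid, in the limit of many precincts per district and under the population assumptions of Section 3.1. Theorem 1 gives a linear law with a universal slope, for any number of districts. Theorem 2 shows that the correlation becomes perfect when the number of districts and a positive tolerance are fixed. Theorem 3 shows that, near $\rho=1$, the same slope determines how a change in $\rho$ trades against a penalty on cut edges. Theorem 4 shows that, with unit populations, no penalty on cut edges alone reproduces the spanning tree distribution.

The results have limits. The proofs use two published theorems about loop-erased random walk on $\mathbb Z^2$ and do not cover irregular precinct graphs. We have no closed form for the slope, and the exponents in the error bounds are not explicit.

Section 2 reviews earlier work, and Section 3 states the results. Section 4 develops the ergodic theorem on which they rest. Section 5 concludes. All proofs are in the appendices.

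## 2 Spanning Trees and Cut Edges

### 2.1 Background

McCartan and Imai (2023, Section 3.3) report correlations that often exceed 0.99 between the number of cut edges and $\log\tau(G)-\log\tau(\xi)$, where $G$ is the precinct graph. They note that the relation is hard to characterize and offer a heuristic based on vertex degrees. On the grid, it predicts a slope of $2\log(4/3)\approx0.575$. Clelland et al. (2021) find in experiments with two districts that the probability of a sampled plan is close to an exponential function of its number of cut edges. Tapp (2021) observes the correlation on a grid with nine districts and asks for its explanation. O'Sullivan et al. (2026) still describe the relation as empirical.

The closest theorems are deterministic. Procaccia and Tucker-Foltz (2022) treat planar graphs with bounded degrees. For a grid plan with $n$ districts and $Y$ cut edges, their result is
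$$(1/8)^{Y-n+1}\le \tau(\xi)/\tau(G)\le (3/4)^{Y-n+1}.$$
Tapp (2021) proves complementary bounds for subgraphs of the grid. No bound valid for all plans can close the gap, because there are local changes that alter $\tau(\xi)$ and preserve $Y$ (Appendix B.4). An exact relation can hold only for typical plans.

### 2.2 The Role of Loop-Erased Random Walk

By planar duality, the boundaries of tree-weighted districts are made of loop-erased random walks. Cannon et al. (2024) use this to bound the probability that a spanning tree can be split evenly. Our lower bounds on normalizing constants follow their idea of confining dual walks to prescribed regions.

A loop-erased walk across a box of side $N$ has about $N^{5/4}$ steps (Kenyon, 2000), and its rescaled length converges in law (Lawler and Viklund, 2021). Lawler (2020) constructed the two-sided walk, which describes the path near a point that it is conditioned to visit. His theorem concerns one point. We need a law of large numbers along the whole path, with errors small enough to survive conditioning on the balance of arbitrarily many districts. Markering (2024) proves ergodic theorems for the walk in dimensions four and higher. We know of no earlier planar result with exponential error bounds.

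Three other ideas are borrowed. Garban et al. (2013) use ratio limits to compare local counts in critical percolation. Exponential bounds on pattern counts originate with Kesten (1963). The exchange of two patterns in Theorem 4 follows Kesten and Duminil-Copin et al. (2016).

## 3 Compactness under the Target Distribution

### 3.1 The Setup

Let $G=(V,E)$ be the $N\times N$ grid, with $m=N^2$ vertices. A *plan* $\xi$ is an unlabeled partition of $V$ into $n\ge2$ connected districts. We write $s=m/n$ and always assume $s\ge2$. A plan is *balanced* if every district has population within $DP$ of $P=\operatorname{pop}(V)/n$. The target of McCartan and Imai is the distribution on balanced plans
$$\pi(\xi)\propto e^{-J(\xi)}\tau(\xi)^\rho ,$$
where $J$ encodes further preferences. The two scores are
$$X(\xi)=\log\tau(G)-\log\tau(\xi),\qquad Y(\xi)=\#\{\text{edges joining different districts}\}.$$

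**Assumption 1.** One of the following holds.

1. The populations satisfy $1\le\operatorname{pop}(v)\le\Lambda$, where $\Lambda$ and $D\in(0,1/2]$ are fixed.
2. Every precinct has population one, $n$ divides $m$, and $0\le D\le1/2$.

The second case includes exact balance. The letters $c$ and $C$ denote positive constants that may change from line to line. In statements about balanced plans, these constants and the meaning of "$s$ is large" may depend on $\Lambda$ and $D$ in the first case. They do not depend on $n$ unless we say so.

In a balanced plan, each district and its complement contain at least $s/(2\Lambda)$ vertices. The edge-isoperimetric inequality for the grid therefore gives
$$Y(\xi)\ge c\,n\sqrt s. \tag{1}$$

### 3.2 The Linear Law

**Theorem 1.** *There are absolute constants $h\in[\log2,\log4]$ and $\kappa>0$ with the following property. Suppose that Assumption 1 holds, $\rho=1$, $|J|\le ns^{1/4}$, and $s$ is large. Then for every $n\ge2$,*
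$$\pi\big(|X-hY|>s^{-\kappa}Y\big)\le\exp(-ns^{1/3}).$$

The slope does not depend on the number of districts, the populations, the tolerance or $J$. Since $h\ge\log2$, it is larger than the degree heuristic predicts.

The law also holds for the output of the Sequential Monte Carlo (SMC) algorithm of McCartan and Imai, whether or not it has converged. That algorithm splits off one district at a time, by deleting an edge from a fresh uniform spanning tree of the remaining region.

**Corollary 1.** *Suppose that Assumption 1 holds, $s$ is large, and $\log(Mm)\le s^{1/4}$. With probability at least $1-\exp(-ns^{1/3})$, every balanced plan that the SMC algorithm completes within its first $M$ spanning tree draws satisfies $|X-hY|\le s^{-\kappa}Y$.*

A constant ratio would not imply a high correlation if $Y$ were itself nearly constant. We show that $Y$ fluctuates much more than the residual $X-hY$.

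**Theorem 2.** *Let $\rho=1$, and assume the first case of Assumption 1. Fix $n\ge2$ and an upper bound on $|J|$. For all large $N$,*
$$\operatorname{Corr}_\pi(X,Y)\ge1-m^{-\kappa}.$$
*Moreover, the regression slope $\operatorname{Cov}_\pi(X,Y)/\operatorname{Var}_\pi(Y)$ tends to $h$ as $N\to\infty$.*

### 3.3 Comparison with Cut-Edge Penalties

An analyst who lowers $\rho$ may try to restore compactness with a penalty $J=\beta Y$. Near $\rho=1$, a single combination of the two parameters decides whether this succeeds.

**Theorem 3.** *For every $\eta>0$ there is $\delta>0$ such that the following holds. Fix $\rho$ with $|\rho-1|\le\delta$ and $\beta\in\mathbb R$. Let $J=\beta Y$, and put*
$$\theta=\beta+h(\rho-1).$$
*Under Assumption 1, for large $s$ and every $n\ge2$:*

1. *If $\theta>\eta|\rho-1|$, then $\pi(Y\le Cn\sqrt s)\ge1-e^{-n\sqrt s}$.*
2. *If $\theta<-\eta|\rho-1|$, then $\pi(Y\ge cm)\ge1-e^{-cm}$.*

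*The constants and the threshold for $s$ may also depend on $\eta$, $\rho$ and $\beta$.*

In the first case the boundaries have the smallest order allowed by (1). In the second they contain a positive fraction of all edges. Transitions of this kind are familiar for self-avoiding walks and cut-edge weights (Duminil-Copin et al., 2014; Najt et al., 2019). The content of Theorem 3 is the location of the transition, which is tangent to the line $\beta=h(1-\rho)$ at $\rho=1$.

It is tempting to extend this line to $\rho=0$ and identify $\tau(\xi)$ with a multiple of $e^{-hY(\xi)}$. The resulting distribution is very different from $\pi$.

**Theorem 4.** *Suppose that Assumption 1 holds with unit populations, $\rho=1$, $J=0$, and $s$ is large. There is a set $\mathcal T$ of plans such that*
$$\pi(\mathcal T)\ge1-e^{-cn\sqrt s}\qquad\text{and}\qquad\nu(\mathcal T)\le e^{-cn\sqrt s}$$
*for every distribution $\nu$ on balanced plans under which the probability of a plan depends only on $Y$.*

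## 4 An Ergodic Theorem for District Boundaries

### 4.1 The Weight of a Path

Distances are in the maximum norm unless stated otherwise, and $B_r(x)$ is the ball of radius $r$ about $x$ in $\mathbb Z^2$. A *path* is a self-avoiding lattice path, and $|\gamma|$ is its number of steps.

For $A\subsetneq\mathbb Z^2$, let $g_A(u,v)$ be one quarter of the expected number of visits to $v$ by a simple random walk that starts at $u$ and is killed on leaving $A$. For finite $A$, this is the inverse of the Dirichlet Laplacian $\Delta_A$. For $W=\{v_1,\dots,v_j\}\subset A$, put
$$F_A(W)=\det\big(g_A(u,v)\big)_{u,v\in W}=\prod_{i=1}^j g_{A\setminus\{v_1,\dots,v_{i-1}\}}(v_i,v_i). \tag{2}$$
We use the following standard facts (Lawler and Limic, 2010, Chapter 9). The product does not depend on the order of the vertices. Each factor is at least $1/4$ and increases with $A$. Grouping walks by their loop erasure gives
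$$\sum_{\text{paths }\gamma\text{ from }u\text{ to }v\text{ in }A}F_A(\gamma)=g_A(u,v). \tag{3}$$

The *weight* and *information* of a path $\gamma=(\gamma_0,\dots,\gamma_\ell)$ are
$$w(\gamma)=F_{\mathbb Z^2\setminus\{\gamma_0\}}(\{\gamma_1,\dots,\gamma_\ell\}),\qquad\sigma(\gamma)=-\log w(\gamma).$$
The weight is the probability that a walk from $\gamma_\ell$, stopped at $\gamma_0$, has the reversal of $\gamma$ as its loop erasure. Thus $w$ is a probability distribution $\mathbb P_z$ on the paths from $0$ to any fixed $z$. In sums over $|\gamma|=\ell$, all paths start at $0$. We have
$$1\le\sum_{|\gamma|=\ell}w(\gamma)\le(2\ell+1)^2,\qquad |\gamma|\log2\le\sigma(\gamma)\le|\gamma|\log4. \tag{4}$$
The upper bound on the sum counts endpoints. For the lower bound, take $z$ far away. The $\mathbb P_z$-probability of beginning with $\gamma$ is $w(\gamma)$ times the probability that a walk from $z$ first meets $\gamma$ at its tip. The bounds on $\sigma$ hold because each factor of $w$ is at most the effective resistance between neighbors in $\mathbb Z^2$, which is $1/2$.

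We use two deeper results. Call $A$ *simply connected* if $A$ and its complement are connected. Loop-erased random walk in $A$, between two outer boundary vertices or two boundary edges, gives each connecting path with interior $\gamma^\circ\subset A$ probability proportional to $F_A(\gamma^\circ)$.

**Fact 1** (Lawler, 2020, main theorem). *There are $u,C>0$ and probability distributions $p_k$ on $k$-step paths from $0$ with the following property. Let $A\supset B_r(0)$ be finite and simply connected, with $r\ge Ck$. Take loop-erased random walk in $A$ between distinct boundary vertices, and condition it to visit $0$, assuming that this is possible. The probability that its $k$ steps after $0$ form the path $\alpha$ is $p_k(\alpha)\,[1+O((k/r)^u)]$, with an absolute implied constant.*

Lawler states this for the two arms from $0$ up to their exit from a ball. Summing over the arms gives the form above.

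**Fact 2** (Beneš et al., 2016, Theorem 1.1). *There are $c_0,u>0$ such that loop-erased random walk between two boundary edges of a finite simply connected set $A$ uses a given edge of $A$ with probability*
$$c_0\,r_A^{-3/4}\big[\sin^3\vartheta+O(r_A^{-u})\big].$$
*Here $A$ is viewed as a union of unit squares, and $r_A$ is its conformal radius seen from the edge. The angle $\vartheta\in[0,\pi]$ is $\pi$ times the harmonic measure of one of the two boundary arcs between the endpoints.*

Fact 2 is needed only for Theorem 2.

### 4.2 Pattern Frequencies

Cutting a path into pieces can only lower its total information. The first lemma says that the loss is typically small, and that a small loss prevents the path from often returning close to its distant past.

**Lemma 1.** *Let $\ell\ge T\ge1$. Cut each $\ell$-step path $\gamma$ at the times in a fixed residue class modulo $T$, and let $d(\gamma)$ be $\sigma(\gamma)$ minus the sum of $\sigma$ over the pieces. Then $d(\gamma)\ge0$, and*
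$$\sum_{|\gamma|=\ell}w(\gamma)e^{d(\gamma)}\le(2T+1)^{6\ell/T}. \tag{5}$$
*For $r\ge1$, at most $Cr^2\big(r^6d(\gamma)+\ell/T\big)$ vertices of $\gamma$ lie within distance $r$ of a vertex visited more than $T$ steps earlier.*

Let $\varphi$ be a translation-invariant function on $k$-step paths with values in $[0,1]$. Write $\bar\varphi$ for its mean under $p_k$, and put
$$\Phi(\gamma)=\sum_{i=0}^{|\gamma|-k}\varphi(\gamma_i,\dots,\gamma_{i+k}).$$

**Proposition 1.** *There are absolute constants $C$ and $K$ such that, for all such $\varphi$, all $\delta\in(0,1/2]$ and all $\ell$,*
$$\sum_{|\gamma|=\ell,\ |\Phi(\gamma)-\bar\varphi\ell|>\delta\ell}w(\gamma)\le C(\ell+1)^2\exp\{-(\delta/k)^K\ell\}.$$

The proof needs no estimate of correlations between different points of the path. Near most of its points, the path can be resampled without changing anything far away. Fact 1 then gives a one-sided bound on conditional means, which is enough for an exponential inequality.

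Information is not a local function of the path. By Lemma 1, however, it is typically close to one, and this yields a Shannon–McMillan theorem.

**Proposition 2.** *There are absolute constants $h\in[\log2,\log4]$, $C$ and $K$ such that, for all $\varepsilon\in(0,1/2]$ and all $\ell$,*
$$\sum_{|\gamma|=\ell,\ |\sigma(\gamma)-h\ell|>\varepsilon\ell}w(\gamma)\le C(\ell+1)^2\exp(-\varepsilon^K\ell).$$
*Moreover, $h=k^{-1}\sum_\alpha p_k(\alpha)\sigma(\alpha)+O(k^{-1}\log k)$.*

In particular, $-\log\mathbb P_z(\gamma)/|\gamma|$ tends to $h$ in probability as $|z|\to\infty$. In this sense $h$ is the entropy per step of the walk.

### 4.3 From Paths to Plans

The inner faces of $G$ form a box $U\subset\mathbb Z^2$. The planar dual of $G$ consists of $U$ and a vertex $o$ for the outer face. The edges dual to the cut edges of a plan form a subgraph, which we call its *boundary*.

**Lemma 2.** *In the boundary of every plan one can choose at most $Cn$ vertex-disjoint paths $\gamma^1,\gamma^2,\dots$ in $U$, of total length at least $Y-Cn$, so that the following hold.*

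1. $\sum_i\sigma(\gamma^i)-Cn\log s\le X\le Y\log4+Cn\log s$.
2. *Let $a\ge0$, and let $\mathcal B$ be a translation-invariant set of paths such that $\sum_{|\gamma|=\ell,\,\gamma\in\mathcal B}w(\gamma)\le C_1(\ell+1)^2e^{-a\ell}$ for all $\ell$. Let $Y_{\mathcal B}(\xi)$ be the total length of the $\gamma^i$ that lie in $\mathcal B$. Then, with $C$ depending only on $C_1$,*
$$\sum_\xi e^{aY_{\mathcal B}(\xi)}\prod_iw(\gamma^i)\le e^{Cn\log s}.$$

The central estimate follows. Its sums run over all plans, balanced or not.

**Proposition 3.** *There are absolute constants $C$ and $K$ such that, for all $\varepsilon\in(0,1/2]$,*
$$\sum_\xi e^{-X}\le e^{Cn\log s},\qquad\sum_{\xi:\ |X-hY|>\varepsilon Y}e^{-X+\varepsilon^KY}\le e^{Cn\log s}.$$

To pass to $\pi$, we need lower bounds on the total weight of balanced plans.

**Lemma 3.** *Suppose that Assumption 1 holds.*

1. *For large $s$, some balanced plan has $Y\le Cn\sqrt s$, and $\sum_{\xi\text{ balanced}}e^{-X}\ge\exp(-Cns^{1/4}\log s)$.*
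2. *For each integer $t\ge2$, and $s$ large depending on $t$, the balanced plans with $Y\ge cm/t$ satisfy $\sum e^{-X}\ge\exp(-Cmt^{-2}\log t)$. The constants $c$ and $C$ do not depend on $t$.*

## 5 Concluding Remarks

On the square grid, the spanning tree score and the number of cut edges measure the same thing on the plans that tree-based samplers produce. This supports the use of either score as a summary of such an ensemble. It does not make them interchangeable in a target distribution. The exchange rate of Theorem 3 is valid near $\rho=1$, and Theorem 4 shows that replacing one score by the other changes which plans are typical.

Several questions remain. An analogue of Fact 1 for a realistic model of precinct graphs would be the main step toward a linear law there. We have not proved that the correlation tends to one under exact balance, or uniformly in the number of districts. We expect, but have not shown, that $X-hY$ has Gaussian fluctuations of order $\sqrt Y$. It would also be useful to evaluate $h$ accurately from the formula in Proposition 2.

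## A Proofs of Lemmas and Propositions

### A.1 Proof of Lemma 1

Expand $w$ by (2) in the order of the path. Suppose that the step into $\gamma_i$ belongs to the piece starting at time $j$. The factor of $\gamma_i$ in the whole path is the Green's function with killing on $\gamma_0,\dots,\gamma_{i-1}$. Its factor in the piece has killing only on $\gamma_j,\dots,\gamma_{i-1}$, so it is at least as large. Hence $d(\gamma)$ is a sum of nonnegative contributions, one for each vertex after $\gamma_0$.

The quantity $w(\gamma)e^{d(\gamma)}$ is the product of the weights of at most $3\ell/T$ pieces. Summing over each piece separately and using (4) gives (5).

Now suppose that $\gamma_i$ is within distance $r$ of $\gamma_{i'}$, where $i'<i-T$. Let $W$ be the vertex set of a piece containing $\gamma_i$, and let $W'$ be the set of vertices visited strictly before that piece starts. Then $\gamma_{i'}\in W'$.

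Take a lattice path of at most $2r$ steps from $\gamma_i$ to $\gamma_{i'}$. Let $v$ be its last vertex that is at least as close to $W$ as to $W'$ in Euclidean distance, and let $v'$ be the next vertex. Let $x$ be a nearest point of $W$ to $v$, and let $y$ be a nearest point of $W'$ to $v'$. Both distances are at most $2r$.

A walk from the center of a lattice disc of radius at most $2r$ exits at any given boundary point with probability at least $c/r$ (Lawler and Limic, 2010, Lemma 6.3.7). So a walk from $v$ first meets $W\cup W'$ at $x$ with probability at least $c/r$. The same holds for $v'$ and $y$.

If $v\ne x$, the expected number of visits to $v$ before meeting $W\cup W'$ is four times an effective resistance, and is at most $Cr$. By reversibility, a walk from $x$ then reaches $v$ before returning to $W\cup W'$ with probability at least $c/r^2$. In all cases, a walk from $x$ next visits $W\cup W'$ at $y$ with probability $q\ge cr^{-3}$. The reverse passage has the same probability.

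Suppose that $x$ is not the starting vertex of the piece. Its factor has the form $1/[4(1-p)]$, where $p$ is the probability of returning to $x$ before being killed. The round trips through $y$ have probability $q^2$. They survive for the piece and are killed for the whole path. So $x$ contributes at least $-\log(1-q^2)\ge cr^{-6}$ to $d(\gamma)$.

There are thus at most $Cr^6d(\gamma)+3\ell/T$ possible vertices $x$, including the starting vertices of pieces. Since $\gamma_i$ lies within distance $4r$ of $x$, the last claim follows. ∎

### A.2 Proof of Proposition 1

We prove the bound with $6\delta$ in place of $\delta$ in the deviation, which suffices after increasing $K$. Choose integers $r$, $T$, $R$ and $L$ in this order. Each is a sufficiently large fixed power of $\lceil k/\delta\rceil$. If $\ell\le L$, the claim follows from (4) when $K$ is large, so assume $\ell>L$.

Fix $z\in B_\ell(0)$. Call $x\in B_\ell(0)$ *eligible* if $B_R(x)$ contains neither $0$ nor $z$. Let $\gamma$ be a path of any length from $0$ to $z$ that visits an eligible point $x$. Its *middle part* at $x$ runs from its first visit to $B_r(x)$ to its last visit. Call $x$ *good* if the middle part stays in $B_{2T}(x)$, and *bad* otherwise. Let $\varphi_x$ be the value of $\varphi$ on the $k$ steps after $x$. Fix a sign, and define
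$$f_x=\begin{cases}\pm(\varphi_x-\bar\varphi)-2\delta&\text{if $x$ is good},\\-1-2\delta&\text{if $x$ is bad},\\0&\text{if }x\notin\gamma.\end{cases}$$

**Step 1: few points are bad.** If $x$ is bad, its middle part has more than $T$ steps, and the two ends lie within distance $2r$ of each other. By Lemma 1, an $\ell$-step path has at most $Cr^4(r^6d(\gamma)+\ell/T)$ bad points. For large $T$, this is at most $\delta\ell$ unless $d(\gamma)>c\delta r^{-10}\ell$. By (5), again for large $T$, the $\ell$-step paths with more than $\delta\ell$ bad points have total weight at most
$$\exp(-c\delta r^{-10}\ell). \tag{6}$$

**Step 2: a conditional mean.** Let $x$ be eligible and let $Q\supset B_R(x)$ be a box. Let $\mathcal F_Q$ be generated by the oriented edges of $\gamma$ that do not have both ends in $Q$. We claim that
$$\mathbb E_z[f_x\mid\mathcal F_Q]\le-\delta\,\mathbb P_z(x\in\gamma\mid\mathcal F_Q). \tag{7}$$

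If the middle part leaves $B_R(x)$, then $x$ is bad and $f_x\le-\delta$. Divide the other paths through $x$ into classes according to their *outer part* $\omega$. This consists of the portions before and after the middle part, including its ends $a$ and $b$. Each class lies in one atom of $\mathcal F_Q$. It therefore suffices to show that $f_x$ has mean at most $-\delta$ on each class.

Fix $\omega$, and let $A$ be the component of $B_R(x)\setminus\omega$ containing $x$. It contains $B_{r-1}(x)$. It is simply connected, because both portions of $\omega$ extend outside $B_R(x)$. The class corresponds exactly to the paths $\zeta$ from $a$ to $b$ through $x$ with interior $\zeta^\circ\subset A$. Put
$$\lambda(\zeta)=F_A(\zeta^\circ),\qquad\lambda'(\zeta)=F_{\mathbb Z^2\setminus\omega}(\zeta^\circ).$$
By (2), the conditional law on the class is proportional to $\lambda'$. Also $\lambda\le\lambda'$.

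Suppose that $\zeta$ makes $x$ good, and expand both products along $\zeta$. For a vertex $v$, the ratio of its factor in $\lambda$ to its factor in $\lambda'$ is at least $1-q_v$. Here $q_v$ is the probability that a walk from $v$ leaves $B_R(x)$ before meeting $\omega$ or an earlier vertex of $\zeta$. The vertex $v$ is adjacent to a path of such vertices that reaches outside $B_R(x)$. The Beurling estimate (Lawler and Limic, 2010, Section 6.8) gives $q_v\le CR^{-1/2}$. There are at most $(4T+1)^2$ factors, so $\lambda(\zeta)\ge(1-\delta/2)\lambda'(\zeta)$ when $R$ is large.

For large $r$, Fact 1 gives $|\sum_\zeta\lambda(\zeta)(\varphi_x-\bar\varphi)|\le(\delta/2)\sum_\zeta\lambda(\zeta)$. Therefore
$$\Big|\sum_{\text{good}}\lambda'\,(\varphi_x-\bar\varphi)\Big|\le\Big|\sum_{\text{all}}\lambda\,(\varphi_x-\bar\varphi)\Big|+\sum_{\text{bad}}\lambda+\sum_{\text{good}}(\lambda'-\lambda)\le\delta\sum_{\text{all}}\lambda'+\sum_{\text{bad}}\lambda'.$$
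This gives $\sum\lambda'f_x\le-\delta\sum\lambda'$ and proves (7).

**Step 3: concentration.** Tile $\mathbb Z^2$ by boxes of $4R\times4R$ vertices. For a box $Q$, let $f_Q$ be the sum of $f_x$ over the eligible $x$ with $B_R(x)\subset Q$. Let $n_Q$ count those among them that lie on $\gamma$. Then $|f_Q|\le2n_Q$ and $n_Q\le16R^2$.

Put $t=\delta/(64R^2)$. From (7) and the bound $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E_z[e^{tf_Q}\mid\mathcal F_Q]\le1+(-t\delta+64R^2t^2)\,\mathbb E_z[n_Q\mid\mathcal F_Q]=1.$$

A point $x\in\gamma$ is good exactly when all vertices of $\gamma$ in $B_r(x)$ lie in one component of the restriction of $\gamma$ to $B_{2T}(x)$. Hence $f_{Q'}$ is determined by the oriented edges inside $Q'$, and it is $\mathcal F_Q$-measurable for $Q'\ne Q$. Conditioning on one box at a time gives $\mathbb E_z\exp(t\sum_Qf_Q)\le1$.

Now average over the translates of the tiling. Each eligible point is counted in exactly a quarter of them. By Jensen's inequality, $\mathbb E_z\exp(\tfrac t4\sum_xf_x)\le1$, and so
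$$\mathbb P_z\Big(\sum_xf_x>\delta\ell\Big)\le e^{-t\delta\ell/4}. \tag{8}$$

**Step 4: conclusion.** Consider an $\ell$-step path to $z$ that avoids the exceptional events in (6) and (8). At most $CR^2\le\delta\ell$ of its vertices are ineligible. Thus
$$\pm(\Phi(\gamma)-\bar\varphi\ell)\le\sum_xf_x+2\delta\ell+2\,\#\{\text{bad points}\}+CR^2\le6\delta\ell.$$
Sum (8) over both signs and over $z$, and add (6). The exponential rates are bounded below by a fixed power of $\delta/k$, which proves the proposition. ∎

### A.3 Proof of Proposition 2

For $k\ge3$, let $\varphi=\sigma/(k\log4)$ on $k$-step paths, and put $h_k=\bar\varphi\log4$. By (4), $h_k\in[\log2,\log4]$.

Let $\ell\ge k^2$. For each residue $j$ modulo $k$, let $d_j$ be the quantity in Lemma 1 with $T=k$. Every $k$-step window is a piece for exactly one residue, and each residue gives at most two shorter pieces. Averaging over $j$ gives
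$$\sigma(\gamma)=\Phi(\gamma)\log4+\frac1k\sum_jd_j(\gamma)+O(k).$$

By (5), the paths with $d_j>7\ell k^{-1}\log(2k+1)$ for some $j$ have weight at most $ke^{-\ell/k}$. Apply Proposition 1 with $\delta=1/k$. After increasing $K$, we obtain
$$|\sigma(\gamma)-h_k\ell|\le C\ell k^{-1}\log k \tag{9}$$
outside a set of weight at most $C(\ell+1)^2\exp(-k^{-K}\ell)$. For $\ell<k^2$ this statement is immediate from (4).

The total weight of $\ell$-step paths is at least one. So, given $k'\ge k$, some long path satisfies (9) for both $k$ and $k'$. Hence $|h_k-h_{k'}|\le Ck^{-1}\log k$, and $h_k$ converges at this rate to a limit $h$. Taking $k$ to be a large constant multiple of $\varepsilon^{-2}$ in (9) completes the proof. ∎

### A.4 Proof of Lemma 2

We first record a counting bound. In a connected multigraph with at most $2m$ edges, identifying $j+1$ vertices changes the number of spanning trees by a factor of at most $\binom{2m}{j}$ in either direction. Indeed, each spanning tree of either graph can be turned into a spanning tree of the other by deleting or adding $j$ edges. Moreover, the number of sets of at most $Cn$ edges or vertices is at most $e^{Cn\log s}$.

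Let $W$ be the set of vertices in $U$ that the boundary meets. By duality, $\tau(\xi)$ counts the spanning trees of the dual graph with the boundary edges contracted. Identifying all of $W\cup\{o\}$ instead gives $\det\Delta_{U\setminus W}=\tau(G)F_U(W)$ trees.

The boundary has $n$ faces, so its cycle space has dimension $n-1$. All its degrees are at least two, so it has fewer than $n$ components. Therefore
$$|X+\log F_U(W)|\le Cn\log s. \tag{10}$$
If every component contains $o$, then $e^{-X}=F_U(W)$ exactly. Since $F_U(W)\ge4^{-|W|}$ and $|W|\le Y$, the upper bound in part 1 follows.

By Euler's formula, the sum of $\deg(v)-2$ over the boundary is at most $2n$. Delete the edges incident to $o$ or to a vertex of degree at least three. Then delete one edge from each remaining cycle. This removes at most $Cn$ edges and partitions $W$ into at most $Cn$ paths $\gamma^i$, some of which may be single vertices.

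Orient the paths by any fixed rule, and let $W_0$ be the set of their starting vertices. By (2) and monotonicity,
$$F_U(W)\le F_U(W_0)\prod_iw(\gamma^i).$$
The counting bound gives $F_U(W_0)\le e^{Cn\log s}$. Together with (10), this proves the lower bound in part 1.

A plan is determined by its deleted edges and by the starting vertices, lengths and shapes of its paths. There are at most $e^{Cn\log s}$ choices for everything except the shapes. Given the lengths $\ell_i$, the sum in part 2 over the shapes is at most $\prod_i(4+C_1)(\ell_i+1)^2$. Since $\sum_i\ell_i\le2m$, the inequality of arithmetic and geometric means bounds this by $e^{Cn\log s}$. ∎

### A.5 Proof of Proposition 3

The first bound is Lemma 2 with $\mathcal B$ empty.

For the second, let $\mathcal B$ be the set of paths with $|\sigma(\gamma)-h|\gamma||>\varepsilon|\gamma|$. By Proposition 2, Lemma 2 applies with $a=\varepsilon^K$. Every path satisfies $|\sigma(\gamma)-h|\gamma||\le|\gamma|$. So if $|X-hY|>4\varepsilon Y$, at least one of the following holds:
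$$\varepsilon Y<Cn\log s,\qquad X-\sum_i\sigma(\gamma^i)>\varepsilon Y,\qquad Y_{\mathcal B}>\varepsilon Y.$$
In each case, using part 1 of Lemma 2 for the first and third,
$$e^{-X+\varepsilon^{K+1}Y}\le e^{Cn\log s}\,e^{aY_{\mathcal B}}\prod_iw(\gamma^i).$$
Sum over plans using part 2. Then replace $\varepsilon$ by $\varepsilon/4$ and increase $K$. ∎

### A.6 Proof of Lemma 3

**A base plan.** Divide $n$ as evenly as possible into $\lfloor\sqrt n\rfloor$ integers $n_j\ge2$. Read the rows of $G$ from bottom to top, each from left to right. End the $j$th *slab* when the cumulative population first reaches $(n_1+\dots+n_j)P$. The upper and lower sides of a slab are horizontal, except for at most one unit step that descends to the right.

Read the columns of each slab from left to right, each from top to bottom. End a district at each of the first $n_j-1$ multiples of $P$, and give the remainder to the last district. The directions of reading ensure that each partial column touches a full column of its own district, so the districts are connected.

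Their populations are within $2\Lambda$ of $P$, and equal $P$ in the second case of Assumption 1. Up to unit steps, they are rectangles with sides of order $\sqrt s$. The boundary has length at most $Cn\sqrt s$. It has at most $Cn$ *corners*, meaning points where it turns, branches or meets the outer face.

**A combed plan.** There are at least $n/2$ borders between consecutive districts of a slab. Center a square of side $a\sqrt s$ on a straight part of each, where $a$ is a small constant. In the middle of each square, replace the border by a square wave. Its teeth have width $4t$ and length of order $a\sqrt s$, and equally many point to each side.

This preserves the number of vertices in each district and changes its population by at most $2\Lambda a^2s$. The boundary now has length of order $m/t$ and at most $Cn\sqrt s/t$ corners.

**Roughening.** Start from either plan, with boundary length $Y_0$ and $k$ corners. Along the straight parts of the boundary, place adjacent pairs of squares of $(2t+1)\times(2t+1)$ dual vertices. Each square meets the boundary exactly in its middle row or column. The squares can be chosen disjoint so that they cover all but $Ctk$ boundary vertices.

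In each square, replace the middle line by any path within the square that has the same ends $u$ and $v$. This does not change the topology of the boundary. The result is therefore a plan with $n$ districts and $Y\ge Y_0$.

By (3), the paths in a square $A$ have total $F_A$-weight $g_A(u,v)$. This is at least $t^{-C}$, by the gambler's ruin estimate and the Harnack inequality. Let $M_j$ be the weight of the paths that enclose signed area $j$ with the middle line. Reflection gives $M_j=M_{-j}$, and $j$ takes at most $Ct^2$ values. By the Cauchy–Schwarz inequality, the choices in a pair of squares with total signed area zero have weight
$$\sum_jM_j^2\ge\frac{g_A(u,v)^2}{Ct^2}\ge t^{-C}.$$

Keep only these choices, so that every district retains its number of vertices. By (2), monotonicity and (10), the resulting plans satisfy
$$\sum e^{-X}\ge\exp\{-C(Y_0t^{-1}\log t+tk+n\log s)\}.$$

For part 1, use the base plan with $t=\lfloor s^{1/4}\rfloor$. Populations change by $O(s^{3/4})$. For part 2, use the combed plan with fixed $t$. Populations differ from those of the base plan by at most $2\Lambda a^2s+O(t\sqrt s)$. In the first case of Assumption 1, all these plans are balanced when $a$ is small and $s$ is large. In the second case they are exactly balanced. ∎

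## B Proofs of Theorems

### B.1 Proofs of Theorem 1 and Corollary 1

Take $K$ from Proposition 3, and put $\kappa=1/(8K)$ and $\varepsilon=s^{-\kappa}$. By (1) and Proposition 3, for large $s$,
$$\sum_{\xi\text{ balanced},\ |X-hY|>\varepsilon Y}e^{-X}\le\exp(-cns^{3/8}). \tag{11}$$
Divide by the lower bound in part 1 of Lemma 3. The function $J$ changes the ratio by a factor of at most $\exp(2ns^{1/4})$. This proves Theorem 1.

For the corollary, fix a plan, an order of its districts, and the increasing indices of the $n-1$ draws that are to create it. A uniform spanning tree of a region $H$ can be cut into given parts $H'$ and $H''$ with probability at most $2m\,\tau(H')\tau(H'')/\tau(H)$. This holds conditionally on all earlier draws. The product of these bounds telescopes to $(2m)^{n-1}e^{-X}$.

There are at most $n!\,M^n$ choices of order and indices. So the plan is created with probability at most $(2Mm^2)^ne^{-X}$. Summing with (11) proves the corollary. ∎

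### B.2 Proof of Theorem 2

In this proof, constants may depend on $n$ and on the bound for $|J|$.

**The normalizing constant.** Let $\lambda_1,\dots,\lambda_{m-1}$ be the nonzero Laplacian eigenvalues of $G$. Their product is $m\tau(G)$, and their explicit form gives $\sum_i\lambda_i^{-1}\le Cm\log m$. By the matrix-forest theorem, the number of rooted spanning forests with $n$ trees is the elementary symmetric polynomial of degree $m-n$ in the $\lambda_i$. This is at most $m\tau(G)(Cm\log m)^{n-1}$. A forest of a balanced plan has at least $(cm)^n$ choices of roots. Hence
$$\sum_{\xi\text{ balanced}}e^{-X}\le C(\log m)^{n-1}. \tag{12}$$

**Two components of $\pi$.** Choose $n-1$ vertical lines that divide the population equally up to $O(N)$. Surround them by disjoint strips of dual vertices of width $aN$. If the constant $a$ is small, any choice of one bottom-to-top path in each strip, joined to $o$ at both ends, bounds a balanced plan.

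Let $A_i$ be a simply connected corridor in the $i$th strip, running from the bottom row of $U$ to the top row. Choose independent bottom-to-top paths $\zeta_i\subset A_i$, with probabilities proportional to $F_{A_i}(\zeta_i)$. Let $\nu$ be the law of the resulting plan. Every component of its boundary contains $o$, so
$$e^{-X}=F_U\Big(\bigcup_i\zeta_i\Big)\ge\prod_iF_{A_i}(\zeta_i).$$

By (3), the total weight of the paths in $A_i$ is a sum, over its bottom vertices, of the probability that a random walk exits through the top. Suppose that the corridor has a fixed rectilinear shape scaled by $N$. By the gambler's ruin estimate and the invariance principle, at least $cN$ of these probabilities exceed $c/N$. So the total weight is bounded below by a constant. With (12), this gives
$$\pi\ge p\,\nu,\qquad p=c(\log m)^{-(n-1)}. \tag{13}$$

Let $\nu_1$ use the full strips as corridors. By Fact 2 and Koebe's theorem, an edge at distance $j\ge1$ from the complement of its strip is used with probability at most $Cj^{-3/4}$. Therefore $\mu_1:=\mathbb E_{\nu_1}Y\le CN^{5/4}$.

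For $\nu_2$, replace the first strip by a serpentine corridor inside it. The corridor makes an odd number $k$ of vertical passes, each of length at least $N/2$ and width about $aN/(2k)$. At least $cN^2$ edges lie in the middle thirds of the passes, away from the turns.

For such an edge, the two nearby walls belong to different boundary arcs between the endpoints. Thus $\sin\vartheta\ge c$ and $r_A\asymp N/k$. Fact 2 gives $\mu_2:=\mathbb E_{\nu_2}Y\ge ck^{3/4}N^{5/4}$ for large $N$, with $c$ independent of $k$. Fix $k$ so that $\mu_2\ge3\mu_1$.

**The variance.** Let $\mu=\mathbb E_\pi Y$. If $\mu\ge2\mu_1$, then $\mu-\mu_1\ge\mu/2$. Otherwise $\mu_2-\mu\ge\mu/2$. By (13),
$$\operatorname{Var}_\pi Y\ge p\max_{i=1,2}(\mu_i-\mu)^2\ge p\mu^2/4.$$
It follows that $\mathbb E_\pi Y^2\le(5/p)\operatorname{Var}_\pi Y$.

By Lemma 2, $|X-hY|\le Cm$ for every plan. Theorem 1 then gives $\mathbb E_\pi(X-hY)^2\le2s^{-2\kappa}\,\mathbb E_\pi Y^2$ for large $N$. Hence
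$$\frac{\operatorname{Var}_\pi(X-hY)}{\operatorname{Var}_\pi Y}\le Cm^{-2\kappa}(\log m)^{n-1}.$$
The regression slope therefore tends to $h$, the correlation is positive, and $\operatorname{Var}_\pi X\sim h^2\operatorname{Var}_\pi Y$. Finally, for large $N$,
$$1-\operatorname{Corr}_\pi(X,Y)\le1-\operatorname{Corr}_\pi(X,Y)^2\le\frac{\operatorname{Var}_\pi(X-hY)}{\operatorname{Var}_\pi X}\le m^{-\kappa}.\qquad∎$$

### B.3 Proof of Theorem 3

Put $\varepsilon=\min(\eta,1)/2$ and $\delta=\varepsilon^K/3$, with $K$ from Proposition 3. The target is proportional to
$$u(\xi)=e^{-X}\,e^{-\theta Y}\,e^{-(\rho-1)(X-hY)}.$$

Call a balanced plan *typical* if $|X-hY|\le\varepsilon Y$. For a typical plan, the last exponent is at most $|\theta|Y/2$ in absolute value. For every balanced plan, Lemma 2 and (1) give $|X-hY|\le3Y$ when $s$ is large, so that exponent is at most $\varepsilon^KY$. Proposition 3 therefore gives
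$$\sum_{\xi\text{ balanced}}u(\xi)\,e^{\theta Y-|\theta|Y/2}\le e^{Cn\log s}. \tag{14}$$

Suppose that $\theta>0$. By (14), the plans with $Y>L$ have total $u$-weight at most $e^{Cn\log s-\theta L/2}$. The plan with $Y\le Cn\sqrt s$ from Lemma 3 has weight at least $e^{-Cn\sqrt s}$. Taking $L$ to be a large multiple of $n\sqrt s$ proves part 1.

Suppose that $\theta<0$. Apply part 2 of Lemma 3 with a large fixed $t$, and write $L=cm/t$. The balanced plans with $Y\ge L$ then satisfy
$$\sum e^{-X}\ge\exp\{-\min(\varepsilon^K,|\theta|)\,L/4\}.$$
By Proposition 3, the plans that are not typical contribute at most $e^{Cn\log s-\varepsilon^KL}$ to this sum. For large $s$, that is less than half of it.

Each remaining plan has $u\ge e^{-X}e^{|\theta|L/2}$. So the normalizing constant is at least $\frac12e^{|\theta|L/4}$. By (14), the plans with $Y\le L/12$ have total $u$-weight at most $e^{Cn\log s+|\theta|L/8}$. This proves part 2. ∎

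### B.4 Proof of Theorem 4

Consider the rectangle of dual vertices $\{0,\dots,5\}\times\{0,\dots,4\}$. We define two paths of 25 steps. Each enters from $(2,5)$ to $(2,4)$ and follows the perimeter counterclockwise to $(1,0)$. It then passes through six interior vertices to $(2,0)$, follows the perimeter counterclockwise to $(3,4)$, and leaves to $(3,5)$. The interior vertices are
$$\begin{aligned}\text{type I:}&\quad(1,1),(1,2),(1,3),(2,3),(2,2),(2,1);\\\text{type II:}&\quad(1,1),(1,2),(2,2),(3,2),(3,1),(2,1).\end{aligned}$$

A *slot* of a plan is a translate of the rectangle in $U$ within which the boundary is exactly one of these two paths. Both interior detours enclose area three. Changing the type of a slot therefore preserves $Y$, the topology of the boundary and the size of every district.

After the boundary is contracted, the six unvisited interior vertices are attached to the rest of the dual graph only through one contracted vertex. They contribute the determinant of their Dirichlet Laplacian as a factor of $\tau(\xi)$. For type I they form a $2\times3$ block, with determinant $2415$. For type II they form a path, with determinant $2911$.

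Sort the positions of the rectangle into 36 classes by their coordinates modulo 6. Rectangles in one class are disjoint. Fix a class, and condition on everything except the types of its slots. Under $\pi$, the types are independent, and each is II with probability $2911/5326>0.54$. Under any $\nu$ as in the theorem, they are independent and each is II with probability $1/2$.

It remains to show that slots are plentiful under $\pi$. Let $\varphi$ be the indicator of the type I path, up to translation. This path can be extended at both ends to the boundary of any large box, so Fact 1 gives $\bar\varphi>0$.

Let $\mathcal B$ be the exceptional set of Proposition 1 with $\delta=\bar\varphi/2$. By Lemma 2, part 1 of Lemma 3 and (1), we have $Y_{\mathcal B}\le Y/4$ except with $\pi$-probability $e^{-cn\sqrt s}$. When $Y_{\mathcal B}\le Y/4$, the paths $\gamma^i$ contain at least $\bar\varphi Y/4$ copies of the type I path.

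Each copy is a slot. Its vertices have degree two in the boundary, and any other boundary component inside the rectangle would enclose a district too small to be balanced. By (1), some class then contains at least $c_1n\sqrt s$ slots, for a constant $c_1>0$.

Let $\mathcal T$ be the set of plans for which some class contains at least $c_1n\sqrt s$ slots, of which at least 52 percent have type II. Hoeffding's inequality and a union bound over the 36 classes give both inequalities in the theorem. ∎
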